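# A testing approach for dimension-free reconstruction of random field models in the generalized Wasserstein-2 distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a random field model with continuous and categorical outputs from one observation per input. In place of the neighborhoods used by the local squared Wasserstein-2 loss, we use tests between candidate models. We prove that the error of the selected model splits into two parts. One is a Hellinger error of order $\sqrt{\log|\Theta|/N}$, for $|\Theta|$ candidates and $N$ observations. The other is a Wasserstein error of the order of the best approximation error. The constants are universal, and neither the true field nor the candidates need any regularity. For bounded outputs we obtain an oracle inequality whose remainder is a modulus of continuity of the true field. This remainder is optimal for every field when the input law has no atoms. For stochastic neural networks with $p$ parameters it is, up to logarithms, of order $p/N$ under a Poincaré inequality and $\sqrt{p/N}$ in general, in any input and output dimension.

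## 1. Introduction

Many quantities remain random after all recorded features have been fixed. Examples are the load at which a component fails, the labels attached to a document, and the next state of a gene. A random field model describes such a quantity by assigning a probability law to each input. In uncertainty quantification these laws must be reconstructed from data, usually with a single observation at each input.

The Wasserstein-2 ($W_2$) distance is a natural measure of error, because it can compare laws with disjoint supports. Xia and Shen [1, 2] train stochastic neural networks (SNNs), whose weights are independent Gaussian variables, with a local squared $W_2$ loss. This loss pools the observations whose inputs lie in a ball of radius $\delta$. In [1] they extend it to outputs with categorical components. For inputs with a density in $\mathbb R^n$ and outputs of dimension $d>4$, their error bound is at best of order $N^{-1/(n+d)}$. They observe that accuracy falls as labels are added, and they ask how the dimension affects reconstruction. The bound improves when the noise is concentrated in a few directions [3]. Rates for Lipschitz and Hölder classes of conditional laws [4–6] also deteriorate with the dimension.

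For a network with $p$ parameters, one would hope for an error governed by $p/N$. Results of this kind are classical in the Hellinger distance [7–9] and in total variation [10, 11]. However, they measure the approximation error in the same distance. That error is maximal if the network's law is singular to the true law, however close the two laws are in $W_2$. One remedy is to add noise to the data [12].

In the $W_1$ distance, oracle inequalities were proved by Baraud [13] on an interval and by Chae [14] for generative networks. Converting them through $W_2^2\le \mathrm{diam}\cdot W_1$ loses a square in both the approximation error and the statistical error. Fast $W_2$ rates are known when the candidates are gradients of sufficiently regular convex functions [15, 16]. To our knowledge, they have not been obtained for general networks.

We consider a random field model and a finite family of candidates, such as SNNs:
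$$
\boldsymbol y(\boldsymbol x;\omega)\sim f_{\boldsymbol x},\qquad \hat{\boldsymbol y}^\theta(\boldsymbol x;\hat\omega)\sim f^\theta_{\boldsymbol x},\qquad \boldsymbol x\in D,\quad \theta\in\Theta. \tag{1.1}
$$
The true field $f$ need not be a candidate. We determine how much error must be added to a constant multiple of that of the best candidate.

### 1.1. Our contributions

1. We construct a loss without neighborhoods. For its minimizer, the statistical error is controlled in the Hellinger distance, although the approximation error is measured only in $W_2$ (Theorem 2.1).
2. We deduce an oracle inequality for the generalized squared $W_2$ distance, and we prove a matching lower bound at every random field (Theorem 2.2).
3. We show that the remainder is linear in $\log|\Theta|/N$ exactly when the true laws satisfy a uniform Poincaré inequality. For categorical outputs, we determine it up to universal constants (Theorem 2.3).
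4. We extend the upper bound to one trajectory of a dynamical system, without a mixing condition (Theorem 2.4).

### 1.2. Paper organization

Section 2 defines the loss and states the theorems. Section 3 applies them to SNNs and compares the loss with the local squared $W_2$ loss. Section 4 discusses limitations, and the appendices contain the proofs. Table 1 lists the notation. The letters $C,c$ denote positive universal constants.

| Symbol | Description |
|---|---|
| $\nu$, $\nu^{\rm e}$ | Law and empirical law of the inputs |
| $(\mathcal Y,\rho)$, $R$ | Output space and its diameter |
| $f$, $f^\theta$ | True field and candidate fields |
| $\hat W_2$, $h$ | Generalized $W_2$ distance and Hellinger distance |
| $K_\beta$, $S_\beta$, $T_\beta$ | Transport cost, separation and test function at scale $\beta$ |
| $r$ | Statistical resolution, of order $\log\lvert\Theta\rvert/N$ |
| $\Lambda_f(r)$ | Modulus of continuity of $\hat W_2^2$ at $f$ |

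*Table 1. Notation.*

## 2. A testing method for reconstructing random fields

For outputs with $d_1$ continuous and $m=d-d_1$ categorical components, the cost used in [1] is
$$
\rho(\boldsymbol y,\boldsymbol y')^2=\lambda\sum_{i\le d_1}(y_i-y_i')^2+\sum_{j>d_1}\min\{4(y_j-y_j')^2,1\}. \tag{2.1}
$$
The function $\rho$ is a metric. On integer labels, the second sum is the Hamming distance. Our proofs use only the metric structure, so the outputs may also be functions or trajectories.

**Assumption 2.1.**

1. $(\mathcal Y,\rho)$ is a complete separable metric space, and $D$ is a standard Borel space. A *field* is a Markov kernel from $D$ to $\mathcal Y$.
2. The pairs $(\boldsymbol x_i,\boldsymbol y_i)$, $1\le i\le N$, are independent, with $\boldsymbol x_i\sim\nu$ and $\boldsymbol y_i\mid\boldsymbol x_i\sim f_{\boldsymbol x_i}$. Both $\nu$ and $f$ are unknown.
3. The finite family $(f^\theta)_{\theta\in\Theta}$ does not depend on these data.

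No continuity in $\boldsymbol x$ is required. This matters for categorical outputs. The squared distance dominates the change in each label probability, so the Lipschitz condition of [1] makes those probabilities constant on a convex domain.

**Definition 2.1.** For laws $\mu,\mu'$ on $\mathcal Y$, let
$$
\hat W_2^2(\mu,\mu')=\inf_{Z\sim\mu,\ Z'\sim\mu'}\mathbb E\,\rho(Z,Z')^2,\qquad h^2(\mu,\mu')=\int\big(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'}\big)^2 .
$$
For two fields, $\hat W_2^2$ and $h^2$ are the integrals of these quantities against $\nu$. We say that $f$ is **$(r,\epsilon)$-close** to $f'$ if some field $g$ satisfies
$$
h^2(f,g)\le r,\qquad \hat W_2(g,f')\le\epsilon .
$$

This notion is a two-parameter relative of the Hellinger–Kantorovich distance [17, 18]. That geometry has recently been used to study the variance and sensitivity of estimators [19].

### 2.1. A loss function without neighborhoods

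For $\beta>0$, put $c_\beta=\min\{\rho^2/\beta,1\}$, and let $K_\beta(\mu,\mu')$ be the optimal transport cost for $c_\beta$. Let $\mathcal A_\beta$ be the set of pairs of $2\beta^{-1/2}$-Lipschitz functions
$$
\varphi:\mathcal Y\to[0,1],\qquad \psi:\mathcal Y\to[-1,0],\qquad \varphi(z)+\psi(z')\le c_\beta(z,z').
$$
Writing $\mu\varphi=\int\varphi\,\mathrm d\mu$, define the *separation*
$$
S_\beta(\mu,\mu')=\max_{(\varphi,\psi)\in\mathcal A_\beta}\Big\{\mu\varphi+\mu'\psi-\tfrac12\operatorname{Var}_\mu\varphi-\tfrac12\operatorname{Var}_{\mu'}\psi\Big\}. \tag{2.2}
$$
This is the dual of a transport problem with relaxed marginals, of the kind studied in [17, 18]. A maximizing pair gives the *test function*
$$
T_\beta(\mu,\mu';y)=\sup_{z}\{\varphi(z)-2c_\beta(z,y)\}-\tfrac12(\mu\varphi-\mu'\psi). \tag{2.3}
$$
Both objects are computed from two candidates evaluated at the same input.

**Definition 2.2.** Fix $r>0$ and an ordering of $\Theta$. For each pair $\theta<\theta'$, proceed as follows.

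1. Let $\beta_{\theta\theta'}=\beta_{\theta'\theta}$ be the largest $\beta\in\{2^j:j\in\mathbb Z\}$ such that
$$
\frac1N\sum_{i=1}^N S_\beta(f^\theta_{\boldsymbol x_i},f^{\theta'}_{\boldsymbol x_i})\ge 2000\,r .
$$
If there is none, set $\beta_{\theta\theta'}=0$ and make no comparison.
2. At the scale $\beta=\beta_{\theta\theta'}$, say that $\theta$ *beats* $\theta'$ if $\sum_iT_\beta(f^\theta_{\boldsymbol x_i},f^{\theta'}_{\boldsymbol x_i};\boldsymbol y_i)\ge0$. Otherwise $\theta'$ beats $\theta$.

The **testing loss** is
$$
\mathcal L(\theta)=r\cdot\max\{\beta_{\theta\theta'}:\theta'\text{ beats }\theta\},\qquad \max\emptyset=0 .
$$
We denote its first minimizer by $\hat\theta$.

The rule that turns pairwise tests into a loss is Birgé's [8]. Transport potentials between candidates serve as tests for $W_1$ in [13, 14], and tests between Wasserstein balls appear in [20]. Here the variance penalty and the choice of a scale for each pair lead to our main result.

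**Theorem 2.1.** *Let $r,\epsilon>0$. If $f$ is $(r,\epsilon)$-close to some candidate, then with probability at least $1-2|\Theta|e^{-Nr}$, $f$ is $(Cr,C\epsilon)$-close to $f^{\hat\theta}$.*

The proof is in Appendix A. The estimator does not use $\epsilon$, and the outputs may be unbounded.

In particular, we may take any $\epsilon>\min_\theta\hat W_2(f,f^\theta)$. Every candidate may be singular to the truth. Even so, moving the outputs of the selected model by $C\epsilon$ in mean square produces a field with the Hellinger accuracy of the classical well-specified theory. The hypothesis also allows a fraction $r/2$ of arbitrary outliers among the outputs.

### 2.2. The optimal remainder for each random field

From now on, $\mathcal Y$ has finite diameter $R$, as in [1]. Following the idea of Donoho and Liu [21], define
$$
\Lambda_f(r)=\sup\{\hat W_2^2(f,g):h^2(f,g)\le r\}.
$$
This quantity does not involve the candidates.

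**Theorem 2.2.**

*(i) Let $0<\alpha<1$ and $r\ge\log(2|\Theta|/\alpha)/N$. With probability at least $1-\alpha$,*
$$
\hat W_2^2(f,f^{\hat\theta})\le C\min_{\theta}\hat W_2^2(f,f^\theta)+2\Lambda_f(Cr). \tag{2.4}
$$
*On the same event, for every $1$-Lipschitz map $\Phi$ into another output space, the image fields satisfy*
$$
\hat W_2^2(\Phi f,\Phi f^{\hat\theta})\le C\min_{\theta}\hat W_2^2(f,f^\theta)+2\Lambda_{\Phi f}(Cr). \tag{2.5}
$$

*(ii) Suppose that $\nu$ has no atoms. Then $\Lambda_f(tr)\le t\Lambda_f(r)$ for $t\ge1$. For every field $f$ and all $k,N\ge1$, there is a family $(f^\tau)_{\tau\in\{0,1\}^k}$ containing $f$ such that every estimator $\hat f$ satisfies*
$$
\max_\tau\ \mathbb P_{f^\tau}\Big(\hat W_2^2(f^\tau,\hat f)\ge\tfrac1{128}\Lambda_f(k/N)\Big)\ge\tfrac1{16}.
$$
*Moreover, $\Lambda_{f^\tau}(k/N)\le9\Lambda_f(k/N)$ for all $\tau$.*

We prove Theorem 2.2 in Appendix B. In part (ii) the approximation error is zero, and the estimator may know $\nu$ and output any field. Thus, at a fixed confidence level $\alpha<1/16$, the remainder in (2.4) is optimal up to a constant, locally at every $f$, among bounds valid for all families of a given size.

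When $f$ is a candidate, an upper bound of the form (2.4) already follows from [7, 8]. The new point is that the same remainder suffices when $f$ is only approximated in $\hat W_2$.

### 2.3. Continuous and categorical components

A law $\mu$ satisfies the *Poincaré inequality* with constant $\sigma^2$ if
$$
\operatorname{Var}_\mu\varphi\le\sigma^2\int|\nabla\varphi|^2\,\mathrm d\mu
$$
for all bounded Lipschitz $\varphi$. Here $|\nabla\varphi|(y)=\limsup_{z\to y}|\varphi(z)-\varphi(y)|/\rho(z,y)$, with value zero at isolated points. By the Gaussian Poincaré inequality, this holds for every $\sigma$-Lipschitz image of a standard Gaussian vector of any dimension. Such a law need not have a density.

For the labels, let
$$
V=\int_D\max_\varphi\operatorname{Var}_{f_{\boldsymbol x}}\varphi\ \nu(\mathrm d\boldsymbol x),
$$
where $\varphi$ ranges over functions of the labels that are $1$-Lipschitz for the Hamming distance. The integrand is the spread constant of [22].

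**Theorem 2.3.**

*(i) Every field satisfies $\Lambda_f(r)\le R^2\sqrt r$.*

*(ii) If almost every $f_{\boldsymbol x}$ satisfies the Poincaré inequality with constant $\sigma^2$, then*
$$
\Lambda_f(r)\le(6\sigma+2R)^2r .
$$
*Conversely, if $\Lambda_f(r)\le Ar$ for all $r>0$, then almost every $f_{\boldsymbol x}$ satisfies it with constant $A$.*

*(iii) Let $\mathcal Y$ be a product of $m$ finite label sets, each with at least two elements. Then $\Lambda_f(r)\le2\sqrt{Vr}+mr$. If $\nu$ has no atoms and $r\le1$, then also*
$$
\Lambda_f(r)\ge\tfrac1{16}\big(\sqrt{Vr}+mr\big).
$$

*(iv) For mixed outputs with $m\ge1$ labels, $\Lambda_f(r)\ge\sqrt{Vr}$ whenever $r\le V/m^2$.*

The proof is in Appendix C. Part (ii) rests on the known relation between Poincaré and transport–variance inequalities [23–25]. We include the argument because our laws may be singular.

The Poincaré condition concerns the true field only, and the estimator does not need to know $\sigma$. For mixed outputs, one random label forces the order $\sqrt r$ for the joint law. Nevertheless, (2.5) shows that the same estimator reconstructs the continuous components with remainder of order $r$ if their laws satisfy a uniform Poincaré inequality.

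### 2.4. Reconstruction from one trajectory

We now replace the second part of Assumption 2.1. The input $\boldsymbol x_i$ may depend arbitrarily on the past. We require only that $\boldsymbol y_i$ have law $f_{\boldsymbol x_i}$ given $\boldsymbol x_i$ and the past.

**Theorem 2.4.** *Let $|\Theta|\ge2$ and $0<\alpha<1$. In Definition 2.2, use the scales $\mathcal B=\{2^jR^2:0\le j\le\lceil\log_2N\rceil\}$ and $r=\log(|\mathcal B||\Theta|^2/\alpha)/N$. With probability at least $1-\alpha$,*
$$
\hat W_2^2(f,f^{\hat\theta})\le C\min_\theta\hat W_2^2(f,f^\theta)+CR^2r+2\Lambda_f(Cr),
$$
*where all quantities are computed with $\nu^{\rm e}$ in place of $\nu$.*

We prove this in Appendix D. The upper bounds of Theorem 2.3 hold for every input law, so they apply here too.

## 3. Examples

We begin with the networks of [1].

**Example 3.1 (Stochastic neural networks).** Consider an SNN with $p$ parameters: the biases and the means and standard deviations of the weights. Let each parameter take at most $2^b$ values. Project the continuous outputs onto a compact convex set containing the true outputs, and round the others to the nearest admissible label.

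With $r=(pb+\log(2/\alpha))/N$, Theorems 2.2 and 2.3 give, with probability at least $1-\alpha$,
$$
\hat W_2^2(f,f^{\hat\theta})\le C\min_\theta\hat W_2^2(f,f^\theta)+C\cdot
\begin{cases}
(\sigma^2+R^2)\,r,&\text{under the Poincaré condition},\\
\sqrt{Vr}+mr,&\text{for categorical outputs},\\
R^2\sqrt r,&\text{in all cases}.
\end{cases} \tag{3.1}
$$
The exponents do not depend on $n$ or $d$, and no Lipschitz constant of the network appears.

Real parameters cost a factor of the depth times a logarithm. Suppose the depth is $L$, the activation is ReLU or GELU, and all parameters and input coordinates lie in $[-B,B]$, with $B\ge1$. The weights of different layers are independent. Induction over the layers therefore shows that changing each parameter by at most $\Delta$ changes the raw output by at most $(CpB)^{CL}\Delta$ in $L^2$. Projection and rounding never increase the cost (2.1) to a true output. Hence $b=O(L\log(pBN(2+\lambda)))$ bits make the minimum in (3.1) at most twice the squared error of the best raw network, plus $1/N$.

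The powers of $p/N$ cannot be improved, even with one hidden layer. Let $x$ be uniform on $[0,1]$, divided into $k\le N$ equal cells. Let $a_\tau(x)$ be a tent of height $\tau_j\sqrt{k/N}$ on the $j$th cell, where $\tau\in\{0,1\}^k$. For standard Gaussian $\xi$, the variable $a_\tau(x)+\xi$ is the output of a ReLU SNN with $O(k)$ parameters. Changing one $\tau_j$ gives $h^2\le1/(4N)$. The corresponding squared distance is at least $c\lambda/N$ after clipping to $[-1,1]$, and at least $c/\sqrt{kN}$ after thresholding at zero. The argument of Appendix B then gives lower bounds of order $\lambda k/N$ and $\sqrt{k/N}$.

The next example shows that the local loss can fail on a problem that is statistically easy.

**Example 3.2 (Many labels).** Let the output consist of $m$ independent binary labels, each equal to one with probability $1/4$, independently of the input. Take two candidates: the true field $f^1$, and the field $f^0$ that always outputs zeros. Then $\hat W_2^2(f^1,f^0)=m/4$.

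The Hamming distance between an observation and an independent output of $f^1$ has mean $3m/8$. Its distance to zero has mean $m/4$. By Hoeffding's inequality, with probability at least $1-2N^2e^{-m/128}$, all $N^2$ distances of the first kind exceed $5m/16$ and all $N$ distances of the second kind are below $5m/16$.

On this event the local squared $W_2$ loss prefers $f^0$ to the truth, **for every $\delta$**. Avoiding this takes exponentially many observations in $m$. A similar preference of minibatch Wasserstein losses for point masses was observed in [26].

In contrast, the Efron–Stein inequality gives $V\le m/2$ for conditionally independent labels. By Theorems 2.2 and 2.3, the testing loss selects $f^1$ with probability at least $1-\alpha$ once $N\ge C\log(4/\alpha)$, for every $m$. More generally, the remainder per label for conditionally independent labels is at most $C(\sqrt{r/m}+r)$, which decreases with $m$ at fixed $r$.

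The method can also be used after gradient training.

**Example 3.3 (Choosing the neighborhood size).** Train $J$ networks on half of the data by the algorithm of [1], with different values of $\delta$ and different architectures. Apply Definition 2.2 to the other half. The selected network has at most a constant times the squared error of the best one, plus $2\Lambda_f(C\log(2J/\alpha)/N)$.

Simulation of the networks suffices. Append independent random seeds to each input, and replace $f^\theta_{\boldsymbol x}$ by the empirical law of finitely many simulated outputs. Then (2.2) becomes a finite convex quadratic program, and the supremum in (2.3) may be restricted to the simulated points.

Apply Theorem 2.1 with the enlarged input and average over the seeds, using the joint convexity of $h^2$ and $\hat W_2^2$. This gives (2.4) with one extra term: a constant times the mean squared $\hat W_2$ error of simulating the best candidate. The number of simulations needed may grow exponentially with $d$, but the number of observations does not.

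**Example 3.4 (Dynamics with state switching).** Observe a time-homogeneous Markov process with continuous and categorical coordinates at equally spaced times. It may be the gene toggle model in [1] or a diffusion with regime switching. Let $\boldsymbol x_i$ and $\boldsymbol y_i$ be consecutive states, and use the metric $\min\{\rho,R\}$. Theorem 2.4 reconstructs the transition laws at the visited states from one trajectory, with remainder at most $CR^2\sqrt r$ for $r\le1$. Stationarity, mixing and transition densities are not needed.

## 4. Summary and conclusion

We showed that a random field can be reconstructed with a Hellinger statistical error and a Wasserstein approximation error. For bounded outputs, this identifies the optimal remainder in the generalized squared $W_2$ distance as a modulus of the true field. The remainder depends on the number of candidates and on the fluctuations of the true laws. The exponential dependence on dimension of the local loss is therefore avoidable.

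These results are statistical. The constants are large, and minimizing the testing loss over all networks is an exhaustive search. We prove nothing about gradient descent. The lower bound concerns families of a given size, so a particular structured class may admit a better rate. A differentiable loss with the same guarantee would be a valuable next step.

## Appendix A. Proof of Theorem 2.1

We omit $\beta$ from $c_\beta$, $K_\beta$, $S_\beta$ and $T_\beta$ when it is fixed. Since $\sqrt c$ is a metric,
$$
c(z,z')\le2c(z,y)+2c(y,z'). \tag{A.1}
$$
The Hellinger distance extends to finite measures and decreases under measurable maps. For laws $P,P'$ and bounded $G$, expanding the difference of their densities and applying Cauchy–Schwarz gives
$$
PG-P'G\le2\sqrt{P'G^2}\,h(P,P')+\|G\|_\infty h^2(P,P'). \tag{A.2}
$$

The set $\mathcal A_\beta$ is compact and metrizable under pointwise convergence. The objective in (2.2) is continuous in $(\varphi,\psi)$ and Borel in $(\mu,\mu')$. The measurable maximum theorem therefore provides a Borel choice of maximizer. Other pointwise choices below are made from nonempty sections of Borel sets. The Jankov–von Neumann theorem makes them measurable outside a $\nu$-null set.

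**Lemma A.1.** *We have*
$$
S(\mu,\mu')=\min_{u,v}\Big\{K(u\mu,v\mu')+\tfrac12\|u-1\|_{L^2(\mu)}^2+\tfrac12\|v-1\|_{L^2(\mu')}^2\Big\},
$$
*where $u,v$ range over probability densities with values in $[0,2]$. Consequently, $S_\beta$ is symmetric, lies in $[0,1]$, is nonincreasing in $\beta$, and tends to zero as $\beta\to\infty$.*

*Proof.* Kantorovich duality [27, Theorem 5.10] expresses $K(u\mu,v\mu')$ as the supremum of $\mu(u\varphi)+\mu'(v\psi)$ over $c$-conjugate pairs. Such functions have oscillation at most one and inherit the Lipschitz constant of $c$. After normalizing $\inf\varphi=0$, the pair belongs to $\mathcal A_\beta$. So the supremum may be taken over $\mathcal A_\beta$.

The pairs $(u,v)$ form a weakly compact convex subset of $L^2(\mu)\times L^2(\mu')$. The objective is convex and weakly lower semicontinuous in $(u,v)$, and affine in $(\varphi,\psi)$. Fan's minimax theorem [28] allows us to exchange the minimum and supremum.

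For fixed potentials, the minimum is attained at
$$
u=1-(\varphi-\mu\varphi),\qquad v=1-(\psi-\mu'\psi).
$$
These densities are admissible, and their value is the objective in (2.2). The remaining claims follow from the formula and from $S_\beta\le\iint c_\beta\,\mathrm d\mu\,\mathrm d\mu'$. ∎

In particular, the scales in Definition 2.2 are well defined. The next lemma shows that the test tolerates perturbations in both distances.

**Lemma A.2.** *Let $T=T(\mu,\mu';\cdot)$ and $S=S(\mu,\mu')$. For all laws $P,P'$,*
$$
\begin{aligned}
Pe^{-T/32}&\le\exp\{2h^2(P,P')+2K(P',\mu)-S/128\},\\
Pe^{T/32}&\le\exp\{2h^2(P,P')+2K(P',\mu')-S/128\}.
\end{aligned}
$$

*Proof.* Put $a=\mu\varphi+\mu'\psi$, $\bar\varphi=\varphi-\mu\varphi$ and $\bar\psi=\psi-\mu'\psi$. Since $S\ge0$, we have $a\ge S$, and both variances in (2.2) are at most $2a$. By (2.3) and (A.1), for all $y,z,z'$,
$$
\bar\varphi(z)+\frac a2-2c(z,y)\ \le\ T(y)\ \le\ -\bar\psi(z')-\frac a2+2c(y,z'). \tag{A.3}
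$$

Let $\Pi'$ be an optimal coupling of $P'$ and $\mu$, with cost $t=K(P',\mu)$. Let $\Pi$ have first marginal $P$ and the same conditional kernel for $z$ given $y$. Then $h(\Pi,\Pi')=h(P,P')=:h$.

Set $X=2c(z,y)-\bar\varphi(z)$. Then
$$
|X|\le3,\qquad \Pi'X=2t,\qquad \Pi'X^2\le8t+4a .
$$
The function $G=e^{X/32}-1$ satisfies $|G|\le1$. Also $G+G^2\le X/32+2(X/32)^2$, because $e^{2s}-e^s\le s+2s^2$ for $|s|\le3/32$. By (A.2),
$$
\Pi G\le\Pi'(G+G^2)+2h^2\le\frac{5t}{64}+\frac a{128}+2h^2 .
$$
The left inequality in (A.3) now gives
$$
Pe^{-T/32}\le e^{-a/64}(1+\Pi G)\le\exp\{2h^2+2t-a/128\}.
$$
This proves the first claim. The second follows in the same way from the right inequality in (A.3). ∎

The last lemma moves all changes of mass to one end of a chain of couplings, and all transport to the other.

**Lemma A.3.** *For all laws $P,\mu,\mu'$, put $\eta=K(P,\mu)+S(\mu,\mu')$. There is a law $Q$ such that*
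$$
h^2(P,Q)\le36\eta,\qquad \hat W_2^2(Q,\mu')\le8\beta\eta .
$$

*Proof.* Take minimizers $u,v$ in Lemma A.1. Write
$$
U=\|u-1\|_{L^2(\mu)}^2,\qquad U'=\|v-1\|_{L^2(\mu')}^2,\qquad t_0=K(u\mu,v\mu'),
$$
so that $S=t_0+(U+U')/2$.

Let $(Y,Z)$ be an optimal coupling of $P$ and $\mu$, and reweight it by $u(Z)$. This couples $wP$ and $u\mu$, where $w(Y)=\mathbb E[u(Z)\mid Y]$, at cost at most $2K(P,\mu)$. Jensen's inequality gives
$$
h^2(P,wP)\le P(w-1)^2\le U .
$$
By gluing and (A.1), there is a coupling $\pi$ of $wP$ and $v\mu'$ with cost
$$
t\le4K(P,\mu)+2t_0 .
$$

Define
$$
E=\{(y,z'):c(y,z')<1,\ v(z')\ge\tfrac12\},\qquad \pi'=\frac{\mathbf 1_E}{v(z')}\,\pi .
$$
The second marginal $\pi_2'$ is at most $\mu'$. Put $\kappa=\mu'-\pi_2'$ and $Q=\pi_1'+\kappa$, which is a probability measure. Couple $Q$ and $\mu'$ by using $\pi'$ and leaving $\kappa$ in place. Since $\rho^2=\beta c$ on $E$,
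$$
\hat W_2^2(Q,\mu')\le2\beta t\le8\beta\eta .
$$

Next, $\pi(c=1)\le t$, and $(v-1)^2\ge1/4$ where $v<1/2$. Hence
$$
h^2(\pi,\pi')\le t+\int_{v<1/2}v\,\mathrm d\mu'+\int_{v\ge1/2}(\sqrt v-1)^2\,\mathrm d\mu'\le t+2U'
$$
and
$$
h^2(\pi_1',Q)\le\kappa(\mathcal Y)\le\mu'(v<\tfrac12)+2t\le4U'+2t .
$$
The triangle inequality along $P,\ wP,\ \pi_1',\ Q$ gives $h^2(P,Q)\le3(U+3t+6U')\le36\eta$. ∎

*Proof of the theorem.* Choose $\theta_0$ and $g$ with $h^2(f,g)\le r$ and $\hat W_2(g,f^{\theta_0})\le\epsilon$. Let $\beta_0$ be the power of two in $[\epsilon^2/r,2\epsilon^2/r)$, and set
$$
e(\boldsymbol x)=h^2(f_{\boldsymbol x},g_{\boldsymbol x})+K_{\beta_0}(g_{\boldsymbol x},f^{\theta_0}_{\boldsymbol x}),\qquad s_\theta(\boldsymbol x)=S_{\beta_0}(f^{\theta_0}_{\boldsymbol x},f^\theta_{\boldsymbol x}).
$$
Then $0\le e\le3$, $\nu e\le2r$ and $0\le s_\theta\le1$.

A random variable $X\in[0,1]$ satisfies $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ and $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Apply the resulting Chernoff bounds to $e/3$ and to each $s_\theta$ with $\theta\ne\theta_0$. Outside an event of probability $|\Theta|\exp(-Nr)$,
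$$
\nu^{\rm e}e\le7r,\qquad \nu s_\theta\le2\nu^{\rm e}s_\theta+2r\quad\text{for all }\theta . \tag{A.4}
$$

Condition on inputs for which (A.4) holds. The scales are then fixed, and the outputs are independent. Suppose $\beta_{\theta_0\theta}\ge\beta_0$. Since $K_\beta$ is nonincreasing in $\beta$, Lemma A.2 and Markov's inequality show that $\theta$ beats $\theta_0$ with probability at most
$$
\exp\{N(14r-2000r/128)\}\le\exp(-Nr).
$$
Thus, with total probability at least $1-2|\Theta|\exp(-Nr)$, (A.4) holds and $\theta_0$ wins all its comparisons at scales at least $\beta_0$.

On this event, $\mathcal L(\hat\theta)\le\mathcal L(\theta_0)<r\beta_0$. If $\hat\theta=\theta_0$, there is nothing to prove. Otherwise $\beta_{\theta_0\hat\theta}<\beta_0$, since at a scale at least $\beta_0$ the candidate $\theta_0$ would beat $\hat\theta$ and force $\mathcal L(\hat\theta)\ge r\beta_0$. Therefore $\nu^{\rm e}s_{\hat\theta}<2000r$, and (A.4) gives $\nu s_{\hat\theta}\le4002r$.

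Apply Lemma A.3 at scale $\beta_0$ to $g_{\boldsymbol x}$, $f^{\theta_0}_{\boldsymbol x}$ and $f^{\hat\theta}_{\boldsymbol x}$, and integrate. We obtain a field $g'$ with
$$
h^2(g,g')\le36\cdot4003\,r,\qquad \hat W_2^2(g',f^{\hat\theta})\le8\cdot4003\,\beta_0r\le16\cdot4003\,\epsilon^2 .
$$
Finally, $h^2(f,g')\le2r+2h^2(g,g')\le Cr$. ∎

## Appendix B. Proof of Theorem 2.2

**(i)** Let $\epsilon>\min_\theta\hat W_2(f,f^\theta)$. With probability at least $1-\alpha$, Theorem 2.1 gives a field $g$ with $h^2(f,g)\le Cr$ and $\hat W_2(g,f^{\hat\theta})\le C\epsilon$. Then
$$
\hat W_2^2(f,f^{\hat\theta})\le2\Lambda_f(Cr)+2C^2\epsilon^2 .
$$
Both distances decrease under a $1$-Lipschitz map, so the same argument applies to every $\Phi$. The estimator does not depend on $\epsilon$. Letting $\epsilon$ decrease to the minimum proves (2.4) and (2.5).

**(ii)** For a field $g$, consider the vector measure on $D$ with density
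$$
\big(h^2(f_{\boldsymbol x},g_{\boldsymbol x}),\ \hat W_2^2(f_{\boldsymbol x},g_{\boldsymbol x})\big)
$$
with respect to $\nu$. It has no atoms, so its range is convex by Lyapunov's theorem. Some set therefore carries the fraction $1/t$ of both coordinates. Using $g$ on that set and $f$ elsewhere shows that $\Lambda_f(tr)\le t\Lambda_f(r)$.

The lower bound follows Assouad's method. Choose $g$ with
$$
h^2(f,g)\le\frac k{2N},\qquad w:=\hat W_2^2(f,g)\ge\tfrac12\Lambda_f\Big(\frac k{2N}\Big)\ge\tfrac14\Lambda_f(k/N).
$$
We may assume $w>0$. By Lyapunov's theorem, $D$ can be partitioned into sets $D_1,\dots,D_k$, each carrying the fraction $1/k$ of both coordinates. On $D_j$, let $f^\tau$ equal $g$ if $\tau_j=1$ and $f$ otherwise.

Suppose $\tau,\tau'$ differ only at $j$. The corresponding laws of one observation have $h^2\le1/(2N)$. The Hellinger affinity of the two sample laws is thus at least $(1-1/(4N))^N\ge3/4$. By Cauchy–Schwarz, their common mass is at least $(3/4)^2/2>1/4$.

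For an estimator $\hat f$, set
$$
\ell_j(\tau)=\min\Big\{\int_{D_j}\hat W_2^2(f^\tau_{\boldsymbol x},\hat f_{\boldsymbol x})\,\nu(\mathrm d\boldsymbol x),\ \frac w{2k}\Big\}.
$$
The triangle inequality gives $\ell_j(\tau)+\ell_j(\tau')\ge w/(2k)$. Hence the average of $\mathbb E_{f^\tau}\ell_j(\tau)$ over $\tau$ is at least $w/(16k)$.

For some $\tau$, the sum $\sum_j\ell_j(\tau)$ therefore has mean at least $w/16$. It never exceeds $w/2$, so it is at least $w/32$ with probability at least $1/16$. This proves the lower bound.

Finally, if $h^2(f^\tau,g')\le k/N$, then $h^2(f,g')\le4k/N$. Consequently,
$$
\hat W_2(f^\tau,g')\le\Lambda_f(k/N)^{1/2}+\Lambda_f(4k/N)^{1/2}\le3\Lambda_f(k/N)^{1/2}. \qquad ∎
$$

## Appendix C. Proof of Theorem 2.3

**(i)** Leaving the common mass of two laws in place gives $\hat W_2^2\le R^2\,\mathrm{TV}\le R^2h$. Integrate over $\boldsymbol x$ and apply Jensen's inequality.

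**(ii)** For bounded Lipschitz $\varphi$, let
$$
H_t\varphi(y)=\inf_z\{\varphi(z)+\rho(y,z)^2/(2t)\},\qquad H_0\varphi=\varphi .
$$
This function is Lipschitz in $(t,y)$. In any metric space it satisfies
$$
\partial_tH_t\varphi+\tfrac12|\nabla H_t\varphi|^2\le0
$$
for every $y$ and almost every $t$ [29, Section 3]. Kantorovich duality reads
$$
\tfrac12\hat W_2^2(Q,\mu)=\sup_\varphi\{QH_1\varphi-\mu\varphi\}. \tag{C.1}
$$

Suppose $\mu$ has Poincaré constant $\sigma^2$. Let $u$ be a bounded probability density and $\chi=\|u-1\|_{L^2(\mu)}$. Put
$$
\mu_t=(1-t)^2\mu+\big(1-(1-t)^2\big)u\mu,\qquad G_t=\||\nabla H_t\varphi|\|_{L^2(\mu)} .
$$
Cauchy–Schwarz and the Poincaré inequality give, for almost every $t\in(0,1)$,
$$
\frac{\mathrm d}{\mathrm dt}\,\mu_tH_t\varphi\le-\tfrac12(1-t)^2G_t^2+2(1-t)\sigma\chi G_t\le2\sigma^2\chi^2 .
$$
Integrating and using (C.1) gives $\hat W_2(u\mu,\mu)\le2\sigma\chi$.

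Now let $Q=q\mu+Q_s$ be any law, with $Q_s$ singular to $\mu$, and let $h=h(Q,\mu)$. Since $q\le4(\sqrt q-1)^2$ for $q\ge4$, the measure $Q-(q\wedge4)\mu$ has mass $a\le4h^2$. The function $u=(q\wedge4)+a$ is a probability density, and
$$
\|u-1\|_{L^2(\mu)}^2=\operatorname{Var}_\mu(q\wedge4)\le\mu\big((q\wedge4)-1\big)^2\le9h^2 .
$$
Also $\hat W_2^2(Q,u\mu)\le R^2a$. Thus $\hat W_2(Q,\mu)\le(6\sigma+2R)h$. Squaring and integrating over the input proves the first claim.

Conversely, suppose $\Lambda_f(r)\le Ar$ for all $r$. For almost every $\boldsymbol x$, the law $\mu=f_{\boldsymbol x}$ satisfies $\hat W_2^2(Q,\mu)\le Ah^2(Q,\mu)$ for all $Q$. Otherwise, selecting a violating law on a set of positive measure and keeping $f$ elsewhere would contradict the assumption.

We linearize as in [30]. For small $s>0$, take $u=1+s(\varphi-\mu\varphi)/A$. Apply (C.1) to $s\varphi$, using $H_1(s\varphi)=sH_s\varphi$ and $h^2(u\mu,\mu)\le\mu(u-1)^2$. This gives
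$$
\frac{\operatorname{Var}_\mu\varphi}{2A}\le\int\frac{\varphi-H_s\varphi}{s}\,u\,\mathrm d\mu .
$$
The quotient lies between zero and $\operatorname{Lip}(\varphi)^2/2$. Its upper limit as $s\downarrow0$ is at most $|\nabla\varphi|^2/2$, because only points within distance $2s\operatorname{Lip}(\varphi)$ matter in $H_s\varphi$. The reverse Fatou lemma gives the Poincaré inequality with constant $A$.

**(iv)** At each input, choose a function $\varphi_{\boldsymbol x}$ attaining the maximum in the definition of $V$, and center it under $f_{\boldsymbol x}$. Then $|\varphi_{\boldsymbol x}|\le m$. For $s=\sqrt{r/V}\le1/m$, the field $g_{\boldsymbol x}=(1+s\varphi_{\boldsymbol x})f_{\boldsymbol x}$ satisfies $h^2(f,g)\le s^2V=r$. Since $|\varphi_{\boldsymbol x}(y)-\varphi_{\boldsymbol x}(y')|\le\rho(y,y')^2$, we have $\hat W_2^2(f,g)\ge sV=\sqrt{Vr}$.

**(iii)** Here $\hat W_2^2$ is the $W_1$ distance for the Hamming metric. Its dual formula and (A.2), applied to centered Lipschitz functions, give
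$$
\hat W_2^2(f_{\boldsymbol x},g_{\boldsymbol x})\le2\Big(\max_\varphi\operatorname{Var}_{f_{\boldsymbol x}}\varphi\Big)^{1/2}h(f_{\boldsymbol x},g_{\boldsymbol x})+m\,h^2(f_{\boldsymbol x},g_{\boldsymbol x}).
$$
Integration and Cauchy–Schwarz prove the upper bound.

For the lower bound, fix two label vectors that differ in every coordinate. Every law has squared distance at least $m/4$ from one of the two point masses. Replace $f_{\boldsymbol x}$ by that point mass on a set of inputs of probability $r/2$. This shows that $\Lambda_f(r)\ge mr/8$. If $r>V/m^2$, then $\sqrt{Vr}<mr$ and the claim follows. Otherwise, combine this bound with (iv). ∎

## Appendix D. Proof of Theorem 2.4

Fix an ordered pair of distinct candidates $(\theta,\theta')$ and a scale $\beta\in\mathcal B$. Let $T_i$ be their test function at $(\boldsymbol x_i,\boldsymbol y_i)$, with its sign chosen so that positive values favor $\theta$. Put
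$$
S_i=S_\beta(f^\theta_{\boldsymbol x_i},f^{\theta'}_{\boldsymbol x_i}),\qquad K_i=K_\beta(f_{\boldsymbol x_i},f^\theta_{\boldsymbol x_i}).
$$
By Lemma A.2 with $P=P'=f_{\boldsymbol x_i}$, the partial products of $\exp\{-T_i/32+S_i/128-2K_i\}$ form a supermartingale. Markov's inequality and a union bound show that, with probability at least $1-\alpha$,
$$
\frac1{32}\sum_iT_i>\frac1{128}\sum_iS_i-2\sum_iK_i-Nr \tag{D.1}
$$
for all ordered pairs and all scales.

Work on this event. Let $\theta_0$ minimize $\hat W_2(f,f^\theta)$ under $\nu^{\rm e}$, with minimum $\epsilon$. Since $\epsilon\le R$ and $r\ge1/N$, there is a smallest $\beta_0\in\mathcal B$ with $\beta_0r\ge\epsilon^2$. It satisfies $\beta_0r\le2\epsilon^2+R^2r$.

In every comparison of $\theta_0$ at a scale at least $\beta_0$, we have $\sum_iK_i\le Nr$ and $\sum_iS_i\ge2000Nr$. By (D.1), $\theta_0$ wins. As in Appendix A, it follows that
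$$
\int S_{\beta_0}(f^{\theta_0}_{\boldsymbol x},f^{\hat\theta}_{\boldsymbol x})\,\nu^{\rm e}(\mathrm d\boldsymbol x)<2000r .
$$
Lemma A.3 gives a field $g$ with $h^2(f,g)\le Cr$ and $\hat W_2^2(g,f^{\hat\theta})\le C\beta_0r$, both under $\nu^{\rm e}$. The triangle inequality completes the proof. ∎
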